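# Predicting many responses at once in sparse high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes predictive distribution of Martin and Tang is known to give regions of nominal coverage and oracle size for a fixed number $d$ of new responses, provided that the signals are strong enough to be selected. We let $d$ grow at any rate and drop the signal condition. The outcome is not monotone in $d$. With $n$ observations, $p$ Gaussian covariates and at most $s$ non-zero coefficients, the highest-density region has nominal coverage and oracle size, for every covariance matrix, if $d\ll\{n/(s\log p)\}^2$ or $d\gg(s\log p)^2$. In the window between these limits it can undercover, and for independent covariates we find its limiting worst-case coverage exactly. No method of oracle size avoids the window. The empirical Bayes region approaches the best possible constant there as its tempering and extra complexity penalty are removed. Finally, when $p$ is large, no convex region shares the recovery at large $d$, so no normal approximation can explain it.

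## 1 Introduction

Suppose that observed and future responses follow the linear model

$$y=X\beta+\sigma z,\qquad \tilde y=\tilde X\beta+\sigma\tilde z,\tag{1}$$

where $X$ is $n\times p$, $\tilde X$ is $d\times p$, and $z,\tilde z$ are independent standard normal vectors. The dimension $p$ may far exceed $n$, but $\beta$ has at most $s$ non-zero entries. The task is to report a region in $\mathbb R^d$ that contains the whole batch $\tilde y$ with probability $1-\zeta$ and is no larger than necessary.

Martin and Tang (2020) approach this task with the empirical prior of Martin, Mess and Walker (2017). For fixed $d$, they show that if the posterior selects the true variables, then the predictive distribution is close to an oracle's normal distribution and inherits its coverage. Selection calls for eigenvalue and minimum-signal conditions. The normal approximations of Song and Liang (2017) for shrinkage priors, and of Fang and Ghosh (2022) for unknown variance, also go through selection. Leeb (2009) and Hoff (2023) obtain valid regression prediction intervals for a single response by other means.

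Long future vectors have been studied under Kullback–Leibler loss. Mukherjee and Johnstone (2015) found the exact minimax predictive risk for sparse normal means. Ročková (2023) gave adaptive rates, including for regression, and Zhai and Ročková (2026) treated the horseshoe. These results do not determine the coverage of predictive regions, and their exact constants are for the sequence model.

How many responses, then, can the empirical Bayes predictive distribution cover at once? Signals too weak to be selected hardly affect one prediction, but their effects add up over a batch. One would therefore expect an upper limit on $d$. We show instead that coverage fails only in the window

$$\Bigl(\frac{n}{s\log p}\Bigr)^2\lesssim d\lesssim (s\log p)^2.\tag{2}$$

The reason is that a highest-density region tolerates errors of order $o(\sqrt d)$ in the log-density. The error due to missed signals grows like $ds\log p/n$ until $d\approx n$. It then levels off near $s\log p$, because the predictive mixture keeps a weight of at least $p^{-O(s)}$ on the true model.

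The link between log-density and the volume of probable sets comes from second-order source coding (Strassen 1962; Hayashi 2008). The levelling off reflects the familiar small redundancy of Bayesian mixtures (Clarke and Barron 1990). To our knowledge, the window, its exact coverage profile, and the lower bounds for arbitrary and convex regions are new.

Section 2 reviews the posterior and Section 3 defines the regions. Section 4 proves validity outside the window (Theorem 1), the exact coverage (Theorem 2), a sharp bound for all methods (Theorem 3), and the failure of convex regions (Theorem 4). Section 5 discusses limitations. Supporting propositions are proved in Appendix A.

## 2 The empirical prior and its predictive distribution

As in the theory of Martin and Tang (2020), $\sigma$ is known, and we rescale so that $\sigma=1$. For $S\subseteq\{1,\dots,p\}$ with $|S|\le n$, let $P_S$ be the projection onto the columns of $X_S$. Let $\hat\beta_S$ be the least squares estimate, padded with zeros when needed.

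Fix $a,c,\gamma>0$ and $\alpha\in(0,1)$. The prior mass of $S$ is proportional to $\binom p{|S|}^{-1}(cp^a)^{-|S|}$. Given $S$, the prior for $\beta_S$ is $\mathsf N(\hat\beta_S,\gamma^{-1}(X_S^\top X_S)^{-1})$, and the other coefficients vanish. The likelihood is raised to the power $\alpha$. With $\tau=\alpha+\gamma$, the resulting posterior $\Pi^n$ is

$$\pi^n(S)\propto w(S)e^{\alpha\|P_Sy\|^2/2},\qquad \beta_S\mid S\sim\mathsf N\bigl(\hat\beta_S,\tau^{-1}(X_S^\top X_S)^{-1}\bigr),\tag{3}$$

where $w(S)=\binom p{|S|}^{-1}L^{-|S|}$ and $L=cp^a(1+\alpha/\gamma)^{1/2}$. Counting supersets gives, for $1\le x\le L/2$,

$$\sum_{S\supseteq T}w(S)x^{|S|}\le w(T)x^{|T|}\sum_{k\ge0}\binom{|T|+k}{k}2^{-k}=2^{|T|+1}w(T)x^{|T|}.\tag{4}$$

In particular, $\sum_Sw(S)\le2$ for large $p$.

Let $\varphi$ be the standard normal density on $\mathbb R^d$. The predictive density is

$$f^n(u)=\int\varphi(u-\tilde X\beta)\,\Pi^n(d\beta)=\sum_S\pi^n(S)f_S(u),\tag{5}$$

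where $f_S$ is normal with mean $\tilde X_S\hat\beta_S$ and covariance $I+V_S$, and $V_S=\tau^{-1}\tilde X_S(X_S^\top X_S)^{-1}\tilde X_S^\top$. Completing the square gives

$$-2\log f_S(u)=d\log2\pi+\log\det(I+V_S)+\min_b\bigl\{\|u-\tilde X_Sb\|^2+\tau\|X_S(b-\hat\beta_S)\|^2\bigr\}.\tag{6}$$

## 3 Joint prediction regions

Fix $\zeta\in(0,1)$ and put $\ell(u)=-2\log f^n(u)-d\log 2\pi$. The *empirical Bayes region* is

$$C_n=\{u:\ell(u)\le q\},$$

with $q$ chosen so that $C_n$ has predictive probability $1-\zeta$. It has the least volume among sets with that probability, and it is an ellipsoid when $f^n$ is normal. More generally, a *region* is any set that depends measurably on $(X,y,\tilde X)$.

An oracle who knew the true coefficient $\beta^\star$ would report $\tilde X\beta^\star+B$, where $B$ is the centered ball of standard normal probability $1-\zeta$. Let $z_\zeta=\Phi^{-1}(1-\zeta)$. By Stirling's formula and the central limit theorem, as $d\to\infty$,

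$$\log\operatorname{vol}(B)=\tfrac d2\log(2\pi e)+z_\zeta\sqrt{d/2}+o(\sqrt d).\tag{7}$$

We measure size on the scale at which the confidence level appears in (7):

$$\mathcal E(C)=\sqrt{2/d}\,\log\{\operatorname{vol}(C)/\operatorname{vol}(B)\}.$$

Let $\Theta_s$ be the set of vectors with at most $s$ non-zero entries. A sequence of regions is *honest* if $\liminf_n\inf_{\beta^\star\in\Theta_s}\mathsf P_{\beta^\star}(\tilde y\in C)\ge1-\zeta$. It is *efficient* if $\mathcal E(C)\le o_P(1)$ uniformly over $\Theta_s$.

Both properties of $C_n$ are governed by the *regret*

$$r(\beta^0,Z)=\log\{\varphi(Z)/f^n(\tilde X\beta^0+Z)\}.\tag{8}$$

Write $r^\star=r(\beta^\star,\tilde z)$. Write $r'=r(\beta,Z)$, where $(S,\beta)$ is a posterior draw and $Z$ is a fresh standard normal vector. Given $(X,y,\tilde X)$, the threshold $q$ is the $(1-\zeta)$-quantile of $\|Z\|^2+2r'$, while

$$\tilde y\in C_n\iff\|\tilde z\|^2+2r^\star\le q.\tag{9}$$

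## 4 Asymptotic properties

### 4.1 Setup

The rows of $X$ and $\tilde X$ are independent $\mathsf N_p(0,\Sigma)$ vectors, independent of the errors, with $\Sigma$ positive definite. Put $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, and let $S^\star$ be the support of $\beta^\star\in\Theta_s$. Throughout, $n\to\infty$ and

$$p\ge n,\qquad s\ge1,\qquad \Lambda:=s\log p=o(n).\tag{10}$$

The sequence $d\ge1$ is unrestricted. Define

$$H_0=s\log(p/s)+a\Lambda,\quad H=H_0+\tfrac s2\log(1+d/n),\quad K=\frac{d}{d+\alpha n}H,\quad \rho=\sqrt{2/d}\,K.\tag{11}$$

Let $H^\circ,K^\circ,\rho^\circ$ be the same expressions with $\alpha=1$ and $a=0$.

If $d\le n^2$ then $H\asymp\Lambda$, and if $d>n^2$ then $\rho\to0$. Hence $\rho\to0$ if and only if

$$\min\{\Lambda\sqrt d/n,\ \Lambda/\sqrt d\}\to0,\tag{12}$$

that is, if and only if $d$ stays outside the window (2).

We prove uniform statements along arbitrary sequences $(\beta^\star,\Sigma)$, and pass to subsequences freely. "Whp" means with probability tending to one, including over any posterior draw. A quantity is *exponentially small* if it is at most $e^{-b\Lambda}$ whp for some constant $b>0$.

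Finally, put $W_S=\|y-P_Sy\|^2-\|z\|^2$, and define the log-normalizer $G$ by

$$\pi^n(S)=w(S)e^{G-\alpha W_S/2}.$$

### 4.2 Regret bounds

Part (a) of the first lemma is the no-hypercompression inequality of Barron (1985). Part (b) is useful for small batches and part (c) for large ones.

**Lemma 1.** *Let $(S^0,\beta^0,r)$ be either $(S^\star,\beta^\star,r^\star)$ or $(S,\beta,r')$.*

*(a) $\mathsf P(r<-x)\le e^{-x}$ for all $x>0$.*

*(b) Let $e_n=o_P(1)$ be a function of $(X,y,\beta^\star)$. If $\Pi^n(\{b:\|b-\beta^0\|_\Sigma^2\le e_n\})\to1$ in probability, then $r\le de_n/2+o_P(\sqrt d)$.*

*(c) $r\le-\log\pi^n(S^0)+\frac12\log\det(I+V_{S^0})+\frac\tau2\|X(\beta^0-\hat\beta_{S^0})\|^2$.*

*Proof.* Write $Z$ for the noise in either case. Part (a) follows from $\mathsf Ee^{-r}=1$.

For (b), let $\mathcal A$ be the set in the statement, let $\langle\cdot\rangle$ denote the average under $\Pi^n(\cdot\mid\mathcal A)$, and put $\theta=b-\beta^0$. Jensen's inequality gives

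$$r\le-\log\Pi^n(\mathcal A)+\tfrac12\langle\|\tilde X\theta\|^2\rangle-Z^\top\tilde X\langle\theta\rangle.$$

Given $(X,y,\beta^0)$, the variable $\langle\|\tilde X\theta\|^2\rangle$ has mean at most $de_n$ and variance at most $2de_n^2$. The last term has mean zero and variance at most $de_n$. This proves (b).

For (c), keep only the term $S^0$ in (5) and take $b=\beta^0_{S^0}$ in (6). ∎

Part (c), Proposition 1 and the determinant estimate (19) give

$$r^\star\le H-G+O_P(s).\tag{13}$$

A posterior draw satisfies $\mathsf P\{\pi^n(S)<e^{-x}w(S)\}\le2e^{-x}$, and $|S|=O(s)$ whp by Proposition 1. Hence, similarly,

$$r'\le|S|\{(1+a)\log p+\tfrac12\log(1+d/n)\}+O_P(s).\tag{14}$$

**Lemma 2.** *Let $d\to\infty$ and $q_0=d+z_\zeta\sqrt{2d}$. Then $q\ge q_0-o_P(\sqrt d)$. If $r'\le k_n+o_P(\sqrt d)$ for constants $k_n$, then $q\le q_0+2k_n+o_P(\sqrt d)$.*

*Proof.* If an event holds whp, then its conditional probability given $(X,y,\tilde X)$ tends to one in probability. Apply this to $\{r'\ge-\epsilon\sqrt d\}$, using Lemma 1(a), and to $\{r'\le k_n+\epsilon\sqrt d\}$. Since $\|Z\|^2$ is conditionally $\chi^2_d$, the central limit theorem gives both claims. ∎

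### 4.3 Uncertainty quantification

Outside the window, no condition on the signals or on the eigenvalues of $\Sigma$ is needed.

**Theorem 1.** *If (12) holds, then*

$$\mathsf P_{\beta^\star}(\tilde y\in C_n\mid X,y,\tilde X)\to1-\zeta\quad\text{and}\quad\mathcal E(C_n)\to0$$

*in probability, uniformly over $\beta^\star\in\Theta_s$ and all positive definite $\Sigma$.*

*Proof.* If $d\le n$, then Proposition 1 and Lemma 1(b) bound $r^\star$ and $r'$ by $O(d\Lambda/n)+o_P(\sqrt d)$. If $d>n$, then (13), (14) and Proposition 1 bound them by $O_P(H)$. Both bounds are $o_P(\sqrt d)$ because $\rho\to0$. With Lemma 1(a), we get $r^\star,r'=o_P(\sqrt d)$.

Also $\mathcal E(C_n)\ge0$, since by (5) some translate of $C_n$ has standard normal probability at least $1-\zeta$.

Suppose $d\to\infty$. Lemma 2 gives $q=q_0+o_P(\sqrt d)$, and the coverage claim follows from (9). Since $f^n$ integrates to one, $\operatorname{vol}(C_n)\le(2\pi)^{d/2}e^{q/2}$. The size claim now follows from (7).

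Suppose instead that $d$ is constant. The expected total variation distance between $f^n$ and the true density of $\tilde y$ is $\mathsf E(1-e^{-r^\star})_+\to0$, which gives the coverage claim. For each $\epsilon>0$, the ball $\tilde X\beta^\star+(1+\epsilon)B$ then has predictive probability above $1-\zeta$ whp. Its volume therefore bounds that of $C_n$. ∎

Validity for large batches does not even need a random design. Lemma 1(a,c) and Proposition 1(i) hold for any fixed $X$ and $\tilde X$ for which (3) is defined. They give asymptotic coverage at least $1-\zeta$ whenever $s\le n$ and $\Lambda+\log\det(I+V_{S^\star})=o(\sqrt d)$.

The next result describes all batch sizes.

**Theorem 2.** *If the condition number of $\Sigma$ is bounded, then*

$$\inf_{\beta^\star\in\Theta_s}\mathsf P_{\beta^\star}(\tilde y\in C_n)\ge\Phi(z_\zeta-\rho)-o(1).$$

*If $\Sigma=I$, then the left-hand side equals $\Phi(z_\zeta-\rho)+o(1)$.*

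*Proof.* Proposition 2 and Lemma 1(b) give, for every $\epsilon>0$,

$$r^\star\le\frac d{\alpha n}(G+\epsilon\Lambda)+o_P(\sqrt d).$$

Average this bound and (13) with weights $\alpha n/(d+\alpha n)$ and $d/(d+\alpha n)$. The random term $G$ cancels, leaving

$$r^\star\le K+o_P(K+\sqrt d).\tag{15}$$

By Theorem 1 we may assume that $\rho$ is bounded away from zero. Then $d\to\infty$, $d\le n^2$ eventually, $H\asymp\Lambda$ and $K\gtrsim\sqrt d$. The lower bound follows from (9), (15) and Lemma 2.

For the upper bound, let $\Sigma=I$ and fix $\epsilon\in(0,1/2)$. Take $\beta^\star=t1_{S^\star}$, where $|S^\star|=s$ and

$$(d+\alpha n)t^2/2=(1-\epsilon)H/s.$$

Since $\|\beta^\star\|\to0$,

$$r_0:=\log\{\varphi(\tilde z)/\varphi(\tilde y)\}=\tfrac12\|\tilde X\beta^\star\|^2+\tilde z^\top\tilde X\beta^\star=\tfrac d2\|\beta^\star\|^2+o_P(\sqrt d).\tag{16}$$

Here $d\|\beta^\star\|^2/2=(1-\epsilon)K$. We will show that

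$$r'\le o_P(K)\quad\text{and}\quad\log\{f^n(\tilde y)/\varphi(\tilde y)\}\le o_P(K).\tag{17}$$

The second bound gives $r^\star\ge(1-\epsilon)K-o_P(K)$. By (9) and Lemma 2, the coverage is then at most $\Phi(z_\zeta-(1-2\epsilon)\rho)+o(1)$. Letting $\epsilon\downarrow0$ will finish the proof.

*Step 1: the posterior misses the signal.* By Proposition 1, choose $M$ so that $\mathsf E\pi^n(|S|>Ms)\le e^{-2H}$. For $T\subseteq S^\star$ we have $w(T)\le e^{-|T|H_0/s+O(s)}$. Also,

$$\alpha nt^2/2\le(1-\epsilon)H_0/s+O(1).$$

Put $x=p^{\epsilon a/2}$, so that $\log x\le\epsilon H_0/s$. Use $\pi^n(S)\le\pi^n(S)/\pi^n(\varnothing)$, then Proposition 3 with $(\omega,m)=(\alpha,0)$, and then (4). This gives

$$\sum_{|S|\le Ms}\pi^n(S)x^{|S|}\le e^{o_P(\Lambda)}\sum_{T\subseteq S^\star}w(T)x^{|T|}e^{\alpha nt^2|T|/2}\le e^{o_P(\Lambda)}.$$

Thus $\pi^n(|S|>\delta s)$ is exponentially small for every $\delta\in(0,1)$.

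By (20) and (21), $\max_{|S|\le\delta s}\|P_Sy\|^2\lesssim\delta\Lambda$ whp. Given $S$, the variable $\tau\|X(\beta-\hat\beta_S)\|^2$ is $\chi^2_{|S|}$. So by (18), $\Pi^n(\|\beta\|^2>A\delta\Lambda/n)$ is exponentially small, for a constant $A$ that does not depend on $\delta$.

Since $\delta$ is arbitrary, the first bound in (17) follows from Lemma 1(b) if $d\le n$, and from (14) if $d>n$. If $d=o(n)$, the second bound follows from Proposition 4 and Cauchy–Schwarz.

*Step 2: the second bound when $d\gtrsim n$.* Now $K\asymp\Lambda$. The sum $\sum_{|S|>Ms}\pi^n(S)f_S(\tilde y)/\varphi(\tilde z)$ has mean at most $e^{-2H}$, and $r_0\le H$ whp. These models therefore contribute $o_P(1)$ to $f^n(\tilde y)/\varphi(\tilde y)$.

For the other models, use the notation of Proposition 3 with $(\omega,m)=(\alpha,d)$. Replacing $\tau$ by the smaller $\alpha$ inside the minimum in (6), and using (19), gives whp

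$$\frac{\pi^n(S)}{\pi^n(\varnothing)}\frac{f_S(\tilde y)}{\varphi(\tilde y)}\le e^{O(s)}w(S)(1+d/n)^{-|S|/2}e^{\|\bar P_S\bar y\|^2/2}.$$

By Proposition 3 and (4), the sum over $|S|\le Ms$ is at most

$$e^{o_P(\Lambda)}\sum_{T\subseteq S^\star}e^{-|T|H/s+(1-\epsilon)|T|H/s}\le e^{o_P(\Lambda)}.$$

This proves (17). ∎

### 4.4 Limits on all methods

Theorem 2 might reflect a defect of this particular posterior. The next theorem shows that almost all of the loss is unavoidable, even for a method that knows $s$ and $\Sigma$. Its proof starts from the standard source-coding converse (see Hayashi 2008). The use of priors just below a recovery threshold follows Mukherjee and Johnstone (2015) and Reeves, Xu and Zadik (2019).

**Theorem 3.** *Let $\Sigma=I$, $d\to\infty$, and $s\le p^{1-\eta}$ for a constant $\eta>0$. Let $C$ be any region, and $v_n$ any constants, such that $\mathcal E(C)\le v_n$ whp uniformly over $\Theta_s$. Then, for every $\epsilon\in(0,1)$,*

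$$\inf_{\beta^\star\in\Theta_s}\mathsf P_{\beta^\star}(\tilde y\in C)\le\Phi\bigl(z_\zeta+v_n-(1-\epsilon)\rho^\circ\bigr)+o(1).$$

*Proof.* Draw $\beta^\star$ from a prior $\nu$ on $\Theta_s$. Let $g$ be the resulting conditional density of $\tilde y$ given $(X,y,\tilde X)$, and put $r^\nu=\log\{\varphi(\tilde z)/g(\tilde y)\}$. For any $V,x>0$,

$$\mathsf P\{\tilde y\in C,\ \operatorname{vol}(C)\le V,\ g(\tilde y)\le e^{-x}/V\}\le e^{-x}.$$

Take $V=\operatorname{vol}(B)e^{v_n\sqrt{d/2}}$ and $x=d^{1/4}$. By (7),

$$\mathsf P(\tilde y\in C)\le\mathsf P\bigl\{\|\tilde z\|^2+2r^\nu\le d+(z_\zeta+v_n+o(1))\sqrt{2d}\bigr\}+o(1).$$

Since $\epsilon$ is arbitrary, it suffices to find $\nu$ with

$$r^\nu\ge(1-\epsilon)K^\circ-o_P(K^\circ+\sqrt d).$$

If $\rho^\circ\to0$, a point mass will do. So assume that $\rho^\circ$ is bounded away from zero, in which case $d\le n^2$ and $H^\circ\asymp\Lambda$.

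Let $\mathcal L_n$ and $\mathcal L_{n+d}$ be the likelihood ratios of the $\nu$-mixture against $\beta=0$, for the training data and for all the data. Since $\mathsf E\mathcal L_n^{-1}=1$, we have $\mathcal L_n^{-1}=O_P(1)$.

*Case $d=O(n)$.* Let $\nu$ be uniform on $\{t1_S:|S|=s\}$, where $(n+d)t^2/2=(1-\epsilon)\log(p/s)$. By symmetry we may condition on $S^\star$. By (16), it suffices to show that $\log\{g(\tilde y)/\varphi(\tilde y)\}\le o_P(K^\circ)$.

We have $\nu(S\supseteq T)\le(s/p)^{|T|}$. In the notation of Proposition 3 with $\omega=1$, the likelihood ratio of any vector supported on $S$ is at most $e^{\|\bar P_S\bar y\|^2/2}$. That proposition, with $m=d$, gives

$$\frac{g(\tilde y)}{\varphi(\tilde y)}=\frac{\mathcal L_{n+d}}{\mathcal L_n}\le e^{o_P(\Lambda)}\sum_{T\subseteq S^\star}(s/p)^{\epsilon|T|}\le e^{o_P(\Lambda)}.$$

This settles $d\asymp n$. If $d=o(n)$, take $m=0$ and sum only over $|S\cap S^\star|>\delta s$. The $\nu$-posterior probability of this event is at most $e^{o_P(\Lambda)}(s/p)^{\epsilon\delta s}$. This is exponentially small for every $\delta>0$, so Proposition 4 gives the claim.

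*Case $d/n\to\infty$.* Put

$$h=\log(d/n),\qquad t^2=\frac{h\log p}{d},\qquad k=\lfloor\sqrt{d/n}/h\rfloor.$$

Let $\nu$ be uniform on the $J=\binom psk^s$ vectors with exactly $s$ non-zero entries, each in $\{t,2t,\dots,kt\}$. Then $\log J\ge H^\circ-o(\Lambda)$.

Since $n\|\beta^\star\|^2\le\Lambda/h$, the training likelihood ratio of $\beta^\star$ against zero is $e^{o_P(\Lambda)}$. Hence $\nu(\beta^\star\mid X,y)\le J^{-1}e^{o_P(\Lambda)}$.

The full data, in contrast, identify $\beta^\star$. At most $(pk)^j\le p^{2j}$ support points $b$ differ from $\beta^\star$ in exactly $j$ coordinates. By (18), whp they all satisfy $\|\tilde X(b-\beta^\star)\|^2\ge jh(\log p)/2$. Given such designs, the square root of the full likelihood ratio of $b$ against $\beta^\star$ has mean at most $p^{-jh/16}$. Since $\sum_{j\ge1}p^{(2-h/16)j}\to0$, we get $\nu(\beta^\star\mid X,y,\tilde X,\tilde y)\to1$ in probability. Bayes' formula now gives

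$$r^\nu=\log\frac{\nu(\beta^\star\mid X,y,\tilde X,\tilde y)}{\nu(\beta^\star\mid X,y)}\ge H^\circ-o_P(\Lambda),$$

which suffices because $K^\circ\sim H^\circ$. ∎

The constant in Theorem 3 is sharp. The level set $\{\ell\le d+(z_\zeta+v_n)\sqrt{2d}\}$ has $\mathcal E\le v_n+o(1)$. By (15), its coverage is at least $\Phi(z_\zeta+v_n-(1+\epsilon)\rho)-o(1)$. Moreover,

$$1\le\rho/\rho^\circ\le(1+a/\eta)/\alpha,$$

and the upper bound tends to one as $\alpha\uparrow1$ and $a\downarrow0$. With Martin and Tang's choices $\alpha=0.99$ and $a=0.05$, it is below $1.12$ when $s\le\sqrt p$.

The factor $d/(n+d)$ in $K^\circ$ matches the constant $1/(1+r)$ of Mukherjee and Johnstone (2015), with $n/d$ in the role of their variance ratio $r$. This gives a precise form to an analogy that Martin and Tang raised.

**Corollary 1.** *Let $\Sigma=I$ and $s\le p^{1-\eta}$. The following are equivalent:*

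1. *Condition (12) holds.*
2. *The empirical Bayes region is honest.*
3. *Some region is both honest and efficient.*

*They hold for every sequence $d$ if and only if $s\log p=o(\sqrt n)$.*

*Proof.* Theorem 1 shows that the first statement implies the others. If it fails, then along a subsequence $d\to\infty$ and both $\rho$ and $\rho^\circ$ stay away from zero. Theorem 2 then rules out the second statement, and Theorem 3 with $v_n\to0$ rules out the third. Finally, the minimum in (12) is largest at $d=n$, where it equals $\Lambda/\sqrt n$. ∎

For example, let $s\log p\asymp n^b$ and $d\asymp n^\theta$. If $b<1/2$, all batch sizes are safe. If $1/2<b<1$, the worst-case coverage tends to $1-\zeta$ for $\theta<2-2b$, to zero for $2-2b<\theta<2b$, and to $1-\zeta$ again for $\theta>2b$. The boundary $s\asymp\sqrt n/\log p$ also arises for adaptive confidence sets (Nickl and van de Geer 2013).

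Ellipsoids and simultaneous bands do not share the recovery at large $d$.

**Theorem 4.** *Let $\Sigma=I$, $\Lambda/\sqrt n\to\infty$, $d\ge64n$, and $s\sqrt{d/n}\le p^{1-\eta}$ for a constant $\eta>0$. If $C$ is convex and $\mathcal E(C)\le o_P(\Lambda/\sqrt n)$ uniformly over $\Theta_s$, then $\inf_{\beta^\star\in\Theta_s}\mathsf P_{\beta^\star}(\tilde y\in C)\to0$.*

*Proof.* Suppose that the infimum exceeds $2b>0$ along a subsequence. Put $\delta=\eta/8$ and $t^2=\delta(\log p)/n$. Draw $\beta^\star$ uniformly from $\{t1_S:|S|=s\}$. Define

$$F(\theta)=\int_C\varphi(u-\tilde X\theta)\,du,\qquad\mathcal A=\{S:|S|=s,\ F(t1_S)\ge b\}.$$

Since $\mathsf EF(\beta^\star)\ge2b$, we have $\mathsf P(S^\star\in\mathcal A)\ge b$.

The training log-likelihood ratio of $\beta^\star$ against zero is $\delta\Lambda/2+o_P(\Lambda)$. As before, $\mathcal L_n^{-1}=O_P(1)$. So the conditional probability of $S^\star$ given $(X,y,\tilde X)$ is at most $\binom ps^{-1}e^{\delta\Lambda}$ whp. Hence

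$$\mathsf P\bigl\{S^\star\in\mathcal A,\ |\mathcal A|<\tbinom pse^{-2\delta\Lambda}\bigr\}\le e^{-\delta\Lambda}+o(1).$$

With probability at least $b-o(1)$, therefore, $|\mathcal A|\ge\binom pse^{-2\delta\Lambda}$. Work on this event.

Let $k=\lfloor\sqrt{d/n}/8\rfloor$. Draw independent uniform $s$-subsets $S_1,\dots,S_k$ and put $\xi=\sum_i1_{S_i}$. They all lie in $\mathcal A$ with probability at least $e^{-2k\delta\Lambda}$.

Fix $\xi_0$ with at most $ks$ non-zero entries. If $\|\xi-\xi_0\|^2\le ks/2$, then at least half of the $ks$ sampled indices fall in the support of $\xi_0$. This has probability at most

$$2^{ks}(ks/p)^{ks/2}\le2^{ks}e^{-4k\delta\Lambda}.$$

A maximal packing of the sums arising from $\mathcal A^k$ thus contains $J=\lceil e^{k\delta\Lambda}\rceil$ points $\xi_j$ at mutual squared distances above $ks/2$.

A convolution of log-concave functions is log-concave (Prékopa 1973), so $F$ is log-concave. Each average $\theta_j=t\xi_j/k$ therefore has $F(\theta_j)\ge b$.

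Since $k\Lambda=o(d)$, the singular value bound in Appendix A.1 gives whp $\|\tilde X\theta\|^2\ge d\|\theta\|^2/2$ for all $2ks$-sparse $\theta$. Thus, for $i\ne j$,

$$\|\tilde X(\theta_i-\theta_j)\|^2\ge\frac{d\delta\Lambda}{4nk}\ge16k\delta\Lambda.$$

Under $\mathsf N(\tilde X\theta_j,I)$, the Voronoi cell of $\tilde X\theta_j$ has probability at least $1-Je^{-2k\delta\Lambda}\to1$. Its intersection with $C$ has probability at least $b/2$, and hence volume at least $\operatorname{vol}(B)e^{-O(\sqrt d)}$ by (7). Adding over the $J$ cells gives

$$\mathcal E(C)\ge\sqrt{2/d}\,k\delta\Lambda-O(1)\ge\frac{\delta\Lambda}{16\sqrt n}$$

for large $n$. This contradicts the assumption on $\mathcal E(C)$. ∎

In the example above, take $b>1/2$, $\theta>2b$ and $p\ge d$. Theorems 1 and 4 then both apply. The empirical Bayes region is honest and efficient, while every efficient convex region has worst-case coverage tending to zero.

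## 5 Discussion

For independent covariates and $s\le p^{1-\eta}$, the empirical Bayes region is honest and efficient at exactly those batch sizes for which any region is. For small batches, this holds because the bulk of the posterior is accurate. For large batches, it holds because models with very little posterior mass are never discarded altogether.

The second mechanism has a computational cost. A posterior sample of moderate length is unlikely to contain those models, so the large-batch guarantee is for the exact mixture (5). We do not know whether a polynomial-time method can match it.

The results are also asymptotic, with errors that may vanish only logarithmically in $p$, and they assume that $\sigma$ is known. An estimated variance would absorb part of the missed signal, so the unknown-variance posterior may have a different coverage profile. That case remains open.

## Appendix A Technical details

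### A.1 Gaussian bounds and posterior concentration

An $m\times k$ standard Gaussian matrix $\Gamma$ satisfies

$$\sup_{\|u\|=1}\bigl|\|\Gamma u\|-\sqrt m\bigr|\le\sqrt k+x$$

with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Fix $M$ and take a union bound over supports. Under (10), for any $\Sigma$, whp and uniformly over $Ms$-sparse $\theta$,

$$\|X\theta\|^2=\{n+o(n)\}\|\theta\|_\Sigma^2,\qquad\|\tilde X\theta\|^2=\{d+o(n+d)\}\|\theta\|_\Sigma^2.\tag{18}$$

The matrix $V_S$ has the same non-zero eigenvalues as $\tau^{-1}(X_S^\top X_S)^{-1}\tilde X_S^\top\tilde X_S$. Hence, on the same event,

$$\log\det(I+V_S)=|S|\log(1+d/n)+O(s),\qquad|S|\le Ms.\tag{19}$$

Next, let $\xi$ be centered normal with covariance at most $I$. If $P$ is a projection of rank at most $k$, then $\mathsf Ee^{u\|P\xi\|^2/2}\le(1-u)^{-k/2}$ for $0\le u<1$. Taking $u=1/2$ shows that any $J$ such projections satisfy

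$$\max_{j\le J}\|P_j\xi\|^2\le4\log J+2k+O_P(1).\tag{20}$$

The first proposition is essentially due to Martin, Mess and Walker (2017). We prove the form used here.

**Proposition 1.** *For every $\Sigma$ and $\beta^\star\in\Theta_s$:*

*(i) $-\log\pi^n(S^\star)\le H_0-G+O(s)$ and $-O_P(1)\le G\le H_0+O(s)$.*

*(ii) For every $A>0$ there is an integer $M$ such that, for large $n$,*

$$\mathsf E\,\pi^n\bigl(|S|>Ms\ \text{ or }\ \|X(\hat\beta_S-\beta^\star)\|^2>M\Lambda\bigr)\le e^{-A\Lambda}.$$

*In particular, a posterior draw has $\|\beta-\beta^\star\|_\Sigma^2=O(\Lambda/n)$ whp. The constants do not depend on $\Sigma$ or $\beta^\star$.*

*Proof.* Put $\mu=X\beta^\star$ and $b_S=\|(I-P_S)\mu\|^2$. Then

$$W_S=b_S+2z^\top(I-P_S)\mu-\|P_Sz\|^2,\qquad\|X(\hat\beta_S-\beta^\star)\|^2=b_S+\|P_Sz\|^2.$$

Let $\lambda=\alpha(1-\alpha)/2$. Independence of $P_Sz$ and $(I-P_S)z$ gives

$$\mathsf E\bigl[e^{-\alpha W_S/2+\lambda\|X(\hat\beta_S-\beta^\star)\|^2}\mid X\bigr]=(1-\alpha)^{-|S|}.$$

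By (4), $\mathsf Ee^{-G}\le2$. Also $W_{S^\star}\le0$ and $w(S^\star)\ge e^{-H_0-O(s)}$. These facts, with $\pi^n(S^\star)\le1$, prove (i).

The same identity and the upper bound on $G$ give

$$\mathsf E\sum_S\pi^n(S)p^{a|S|/2}e^{\lambda\|X(\hat\beta_S-\beta^\star)\|^2}\le2e^{H_0+O(s)}.$$

Markov's inequality proves (ii). The final claim follows from (18) and the fact that $\tau\|X(\beta-\hat\beta_S)\|^2$ is $\chi^2_{|S|}$ given $S$. ∎

### A.2 A sharp bound on the posterior error

The constant in Theorem 2 requires showing that the posterior fits little noise. To do this we replace each model by a submodel from a small deterministic family, in the spirit of the fingerprint method of Kleitman and Winston (1982).

**Proposition 2.** *Suppose that the condition number of $\Sigma$ is at most a constant $\kappa$. For every $\epsilon>0$, a posterior draw satisfies*

$$\tfrac12\alpha n\|\beta-\beta^\star\|_\Sigma^2\le G+\epsilon\Lambda\quad\text{whp}.$$

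*Proof.* Let $\beta^T$ minimize $\|b-\beta^\star\|_\Sigma^2$ over vectors $b$ supported on $T$. Call the minimum $\Delta(T)$, and put $v=v^T=\Sigma(\beta^\star-\beta^T)$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma$. Then $\|v\|^2\le\lambda_+\Delta(T)$ and, for $T'\supseteq T$,

$$\|v_{T'}\|^2/\lambda_+\le\Delta(T)-\Delta(T')=v_{T'}^\top\Sigma_{T'T'}^{-1}v_{T'}\le\|v_{T'}\|^2/\lambda_-.$$

Take $M$ from Proposition 1 with $A=1$, and fix an integer $J$. Given $|S|\le Ms$, start from $T_0=S\cap S^\star$. Obtain $T_{j+1}$ from $T_j$ by adding those elements of $S$ that are among the $JMs$ largest coordinates of $|v^{T_j}|$, breaking ties by index.

With $v=v^{T_j}$, we have $\|v_S\|^2\le\|v_{T_{j+1}}\|^2+\|v\|^2/J$. Therefore

$$\Delta(T_j)-\Delta(S)\le\kappa\{\Delta(T_j)-\Delta(T_{j+1})+\Delta(T_0)/J\}.$$

Some $j<J$ has $\Delta(T_j)-\Delta(T_{j+1})\le\Delta(T_0)/J$. Let $T=T(S)$ be the first such $T_j$. Since $\Delta(T_0)\le\lambda_+\|\beta^\star_{S^\star\setminus S}\|^2\le\kappa\Delta(S)$, we obtain

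$$\Delta(T)\le(1+2\kappa^2/J)\Delta(S).$$

There are at most $2^s$ choices for $T_0$ and $2^{JMs}$ choices at each step. The sets $T(S)$ thus lie in a deterministic family $\mathcal T$ of size $e^{O(s)}$.

Let $\mathcal S=\{S:|S|\le Ms,\ b_S\le M\Lambda\}$, which contains the posterior draw whp. Put $Q_S=P_S-P_{T(S)}$ and $\delta=3\kappa^2M/J$. By (18), whp every $S\in\mathcal S$ satisfies

$$\|Q_S\mu\|^2=b_T-b_S\le\delta\Lambda.$$

Work on this event, which depends only on $X$. Fix $\alpha<\alpha_1<\alpha_2<1$, and let $A_1,A_2,A_3$ denote constants depending only on these three numbers. Then

$$\pi^n(S)\le\frac{\pi^n(S)}{\pi^n(T)}=\frac{w(S)}{w(T)}e^{\alpha\|Q_Sy\|^2/2}\le\frac{w(S)}{w(T)}e^{\alpha_1\|Q_Sz\|^2/2+A_1\delta\Lambda}.$$

By (4),

$$\mathsf E\Bigl[\sum_{S\in\mathcal S}\pi^n(S)e^{(\alpha_2-\alpha_1)\|Q_Sz\|^2/2}\Bigm|X\Bigr]\le|\mathcal T|\,2^{Ms+1}(1-\alpha_2)^{-Ms/2}e^{A_1\delta\Lambda}.$$

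Since $s=o(\Lambda)$, the posterior draw has $\|Q_Sz\|^2\le A_2\delta\Lambda$ whp. By (20), also $\max_{T\in\mathcal T}\|P_{T\cup S^\star}z\|^2=O_P(s)$. Now use

$$\|P_Sz\|^2=\|P_Tz\|^2+\|Q_Sz\|^2,\qquad|z^\top(I-P_S)\mu|\le\|P_{T\cup S^\star}z\|\sqrt{b_T}+\|Q_Sz\|\,\|Q_S\mu\|.$$

It follows that, whp,

$$\|X(\hat\beta_S-\beta^\star)\|^2=W_S-2z^\top(I-P_S)\mu+2\|P_Sz\|^2\le W_S+A_3\delta\Lambda.$$

Finally, $\sum_S\pi^n(S)e^{\alpha W_S/2-G}=\sum_Sw(S)\le2$, so the draw has $\alpha W_S/2\le G+O_P(1)$. Passing from $\hat\beta_S$ to $\beta$, and then to $n\|\cdot\|_\Sigma^2$ by (18), costs $o_P(\Lambda)$. Taking $J$ large completes the proof. ∎

### A.3 Signals below the threshold

Here $\Sigma=I$. For a constant $\omega\in(0,1]$ and $m\in\{0,d\}$, stack $\sqrt\omega\,(X,y,z)$ above the first $m$ rows of $(\tilde X,\tilde y,\tilde z)$. Call the result $(\bar X,\bar y,\bar z)$. Let $\bar P_S$ be the projection onto the columns of $\bar X_S$, and put $N=\omega n+m$.

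**Proposition 3.** *Let $\beta^\star=t1_{S^\star}$ with $|S^\star|=s$ and $Nt^2=O(\log p)$, and fix $M$. Uniformly over $|S|\le Ms$,*

$$\|\bar P_S\bar y\|^2=Nt^2|S\cap S^\star|+\|\bar P_S\bar z\|^2+o_P(\Lambda).\tag{21}$$

*Moreover, for any non-random weights $u(S)\ge0$ on these sets,*

$$\sum_Su(S)e^{\|\bar P_S\bar y\|^2/2}\le e^{o_P(\Lambda)}\sum_Su(S)e^{Nt^2|S\cap S^\star|/2}.$$

*Proof.* Decompose

$$\bar P_S\bar y=t\bar X1_{S\cap S^\star}+\bar P_S\bar z+t\bar P_S\bar X1_{S^\star\setminus S}.$$

By (18), the first term has squared norm $Nt^2|S\cap S^\star|+o(\Lambda)$. By (20), the second has squared norm $O_P(\Lambda)$, uniformly in $S$.

Polarizing (18) gives $|(\bar X\theta)^\top\bar X\theta'|=o(N)\|\theta\|\|\theta'\|$ for disjointly supported $O(s)$-sparse vectors. So the third term has squared norm $o(\Lambda)$.

The inner product of the first two terms is at most $\|\bar P_{S^\star}\bar z\|\,O(\sqrt\Lambda)=O_P(\sqrt{s\Lambda})$ in absolute value. This proves (21).

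In (21) we may multiply $\|\bar P_S\bar z\|^2$ by $1-1/\log p$, at a cost of $o_P(\Lambda)$. Since

$$\mathsf Ee^{(1-1/\log p)\|\bar P_S\bar z\|^2/2}\le(\log p)^{Ms/2}=e^{o(\Lambda)},$$

the second claim follows from Markov's inequality. ∎

When $d=o(n)$, an error of size $o(\Lambda)$ is too coarse. The last proposition refines it.

**Proposition 4.** *Let $d=o(n)$, $d\Lambda/n\to\infty$ and $\|\beta^\star\|^2=O(\Lambda/n)$. Let $\Pi$ be a probability distribution determined by $(X,y)$, and put $g(u)=\int\varphi(u-\tilde X\beta)\,\Pi(d\beta)$. Suppose that, for some constant $A$ and every $\delta>0$, the complement of*

$$\mathcal A_\delta=\{\beta:\beta^\top\beta^\star\le\delta\Lambda/n,\ \|\beta\|^2\le A\Lambda/n\}$$

*has exponentially small $\Pi$-probability. Then $\log\{g(\tilde y)/\varphi(\tilde y)\}\le o_P(d\Lambda/n)$.*

*Proof.* With $r_0$ as in (16), the contribution of $\mathcal A_\delta^c$ to $g(\tilde y)/\varphi(\tilde y)$ is

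$$e^{r_0}\int_{\mathcal A_\delta^c}\frac{\varphi(\tilde y-\tilde X\beta)}{\varphi(\tilde z)}\,\Pi(d\beta).$$

The integral has conditional mean $\Pi(\mathcal A_\delta^c)$ given $(X,y)$. Also $r_0=O_P(d\Lambda/n)=o_P(\Lambda)$. This contribution is therefore $o_P(1)$.

For $\beta\in\mathcal A_\delta$ and large $n$, integrating first over $\tilde z$ and then over $\tilde X$ gives

$$\mathsf E\frac{\varphi(\tilde y-\tilde X\beta)}{\varphi(\tilde y)}=\mathsf Ee^{(\tilde X\beta^\star)^\top\tilde X\beta}=\bigl\{(1-\beta^\top\beta^\star)^2-\|\beta\|^2\|\beta^\star\|^2\bigr\}^{-d/2}\le e^{2\delta d\Lambda/n}.$$

Markov's inequality finishes the proof, since $\delta$ is arbitrary. ∎

## References

Barron, A. R. (1985). *Logically Smooth Density Estimation*. PhD thesis, Stanford University.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, 36:453–471.

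Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Fang, X. and Ghosh, M. (2022). High-dimensional properties for empirical priors in linear regression with unknown error variance. arXiv:2202.05419.

Hayashi, M. (2008). Second-order asymptotics in fixed-length source coding and intrinsic randomness. *IEEE Trans. Inform. Theory*, 54:4619–4637.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29:901–928.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172.

Leeb, H. (2009). Conditional predictive inference post model selection. *Ann. Statist.*, 37:2838–2876.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli*, 23:1822–1847.

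Martin, R. and Tang, Y. (2020). Empirical priors for prediction in sparse high-dimensional linear regression. *J. Mach. Learn. Res.*, 21. arXiv:1903.00961.

Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.*, 43:937–961.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.*, 41:2852–2876.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

Ročková, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv preprint.

Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. In *Trans. Third Prague Conf. Information Theory*, 689–723.

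Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
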